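\documentclass[11pt]{article}
\usepackage{a4,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{rem}{Remark}
\newenvironment{remark}{\begin{rem}\rm}{\end{rem}}
\newtheorem{exa}{Example}
\newenvironment{example}{\begin{exa}\rm}{\end{exa}}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\sqri}{sqri}
\DeclareMathOperator{\icr}{icr}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\dist}{dist}

\title{The Attouch--Br\'ezis condition without closedness for angle-bounded maximal monotone operators}
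\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.} The sum of two maximal monotone operators on a reflexive Banach space is known to be maximal when the cone generated by the difference of the projected domains of their Fitzpatrick functions is a closed linear subspace. We show that for angle-bounded operators, in particular for $3$-cyclically monotone ones, the word ``closed'' can be deleted, provided that the pointwise sum is replaced by the variational sum. The same holds for compositions with linear mappings, and in Hilbert spaces Trotter's product formula follows. For odd operators no regularity condition is left. This gives a counterpart of Kato's form sum for nonlinear operators that need have neither a potential nor a growth bound. The proof rests on a stabilization property of concave-convex bifunctions. Examples show that angle-boundedness cannot be dropped and that the intrinsic core cannot be replaced by the quasi relative interior.

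\section{Introduction and preliminaries}

In the last section of \cite{BG}, Bo\c t and Grad add two maximal monotone bifunctions by applying to their operators $A$ and $B$ the sum theorem of \cite{PZ}. Its hypothesis is the Attouch--Br\'ezis type condition $0\in\sqri(P(A)-P(B))$, where $P(A)$ is the projection of the domain of a representative function of $A$. This condition has an algebraic half, that a certain cone be a linear subspace, and a topological half, that this subspace be closed. For bifunctions on a common convex set $C$ they also consider $0\in\sqri(C-C)$, whose algebraic half is automatic, and they observe that it can be redundant for the maximality of the sum of the bifunctions. This suggests asking for which operators the algebraic half alone produces a maximal monotone sum.

The pointwise sum is then too small, already for two nonnegative self-adjoint operators. Its standard substitute is the variational sum of Attouch, Baillon and Th\'era \cite{ABT}, carried over to reflexive spaces in \cite{RT} and to compositions in \cite{PRT}. It is maximal when the closure of the pointwise sum is maximal, and for the subdifferentials of two convex functions whose domains meet (cf. \cite{ABT,RT}). In general it is representable, as shown in \cite{GL}, where the question of its maximality is recorded as open. The situation of Trotter's product formula is similar. It holds under hypotheses that include the maximality of the pointwise sum \cite{Ko}, for linear sectorial operators \cite{Ka} and for subdifferentials \cite{KM}. In the last two cases one adds forms or potentials instead of operators.

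The angle-bounded operators of Br\'ezis and Browder \cite{BB} include both the subdifferentials and the linear operators that are sectorial with vertex zero, but in general they come with neither a form nor a potential. We prove that for them the algebraic condition
$$0\in\icr\big(P(A)-P(B)\big)$$
guarantees the maximality of the variational sum (Theorem \ref{sum}) and the product formula (Theorem \ref{trot}). To the best of our knowledge, this is the first theorem of this kind for nonlinear angle-bounded operators. The main work is done in Section 2, where we show that a Lipschitz concave-convex bifunction stabilizes on long averages, and that angle-boundedness forces the corresponding limit operator to vanish. Section 3 deals with compositions and sums, Section 4 with the product formula and Section 5 with the role of the hypotheses.

\subsection{Elements of convex analysis}

All spaces are real. Throughout, $X$ and $Y$ are reflexive Banach spaces. As is usual when working with Yosida regularizations, they are normed so that they and their duals are locally uniformly convex, and $J$ denotes the duality mapping. The \textit{coupling function} is $c(x,x^*)=\la x^*,x\ra$, and $\wto$ stands for weak convergence.

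For a convex set $U$ we denote by $\delta_U$ its indicator function and by $N_U$ its normal cone operator. A point $x\in U$ belongs to the \textit{intrinsic core} $\icr(U)$ if $\cone(U-x)$ is a linear subspace, to the \textit{strong quasi relative interior} $\sqri(U)$ if this cone is a closed linear subspace, and to the \textit{quasi relative interior} $\qri(U)$ if its closure is a linear subspace. Thus $\sqri(U)\subseteq\icr(U)\subseteq\qri(U)$.

We write $f^*$ for the conjugate of a function $f$ and $\cl f$ for its lower semicontinuous hull. If $f$ is convex and has a continuous affine minorant, then $f^{**}=\cl f$. For functions on $X\times X^*$ put
$$f\square_2g(x,x^*)=\inf\{f(x,y^*)+g(x,x^*-y^*):y^*\in X^*\}.$$
Finally, $\Delta_n$ is the set of probability vectors in $\R^n$.

\subsection{Monotone operators}

The domain, range and graph of an operator $A$ are denoted by $D(A)$, $R(A)$ and $G(A)$. To a maximal monotone $A:X\rightrightarrows X^*$ one attaches its \textit{Fitzpatrick function}
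$$\varphi_A(x,x^*)=\sup\{\la z^*,x\ra+\la x^*,z\ra-\la z^*,z\ra:(z,z^*)\in G(A)\}$$
and the largest convex lower semicontinuous minorant $\psi_A$ of $c+\delta_{G(A)}$. Up to the order of the variables these functions are conjugate to each other. One has $c\le\varphi_A\le\psi_A$, with equalities on $G(A)$, and the \textit{representative functions} of $A$ are the convex lower semicontinuous functions lying between $\varphi_A$ and $\psi_A$ (cf. \cite[Section 1.2]{BG}). The convex set
$$P(A)=\{x\in X:\varphi_A(x,x^*)<+\infty\mbox{ for some }x^*\in X^*\}$$
satisfies $D(A)\subseteq P(A)\subseteq\cl D(A)$, and $\cl D(A)$ is convex (cf. \cite[Section 2.2]{BHP}). We need two known statements.

\begin{theorem}\label{crit} (cf. \cite{BS,PZ}) Let $h:X\times X^*\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. If $h(x,x^*)\ge\la x^*,x\ra$ and $h^*(x^*,x)\ge\la x^*,x\ra$ for all $(x,x^*)$, then $\{h=c\}$ is the graph of a maximal monotone operator, of which $h$ is a representative function.
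\end{theorem}

\begin{theorem}\label{rock} (cf. \cite{Ro}) Let $A,B:X\rightrightarrows X^*$ be maximal monotone. If $D(A)\cap\inte D(B)\ne\emptyset$, then $A+B$ is maximal monotone. If $D(A)$ is bounded, then $A$ is surjective. For every $x\in X$ the operator $A+J(\cdot-x)$ is surjective.
\end{theorem}

\subsection{Angle-bounded operators and variational sums}

Let $\sigma\ge1$. An operator $A$ is \textit{$\sigma$-angle-bounded} (cf. \cite{BB}) if
\begin{equation}\label{ab}
\la x^*-z^*,z-y\ra\le\sigma\la x^*-y^*,x-y\ra\quad\forall(x,x^*),(y,y^*),(z,z^*)\in G(A),
\end{equation}
and \textit{angle-bounded} if this holds for some $\sigma$. Taking $(z,z^*)=(x,x^*)$ shows that such an operator is monotone. For $\sigma=1$, relation \eqref{ab} is a rearrangement of $3$-cyclic monotonicity, so it holds for subdifferentials of convex functions. If $A$ and $B$ are $\sigma$-angle-bounded and $L$ is linear and continuous, then $A+B$, $A\times B$, $L^*AL$ and the parallel sum $(A^{-1}+B^{-1})^{-1}$ are $\sigma$-angle-bounded, as one sees by writing down and adding the defining inequalities.

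Let $A$ be maximal monotone. For $\lambda>0$ its \textit{Yosida regularization} $A_\lambda=(A^{-1}+\lambda J^{-1})^{-1}$ is everywhere defined, single-valued, demicontinuous and maximal monotone. Being the parallel sum of $A$ and a subdifferential, it is $\sigma$-angle-bounded whenever $A$ is. Put $A_0=A$. The graph of $\liminf S_n$ consists of the norm limits of sequences $(x_n,x_n^*)\in G(S_n)$. The \textit{variational sum} and the \textit{variational composition} are
$$A+_vB=\bigcap\liminf(A_{\lambda_n}+B_{\mu_n}),\qquad (L^*AL)_v=\bigcap\liminf L^*A_{\lambda_n}L.$$
The first intersection runs over all null sequences $\lambda_n,\mu_n\ge0$ with $\lambda_n+\mu_n>0$, and the second over all null sequences $\lambda_n>0$. All the approximating operators are maximal monotone.

\section{Angle-bounded operators and concave-convex bifunctions}

Let $C$ be the closed unit ball of a normed space $Z$, and let $C_1\supseteq C_2\supseteq\dots$ be nonempty convex subsets of $C$. The first two lemmas adapt to bifunctions the idea, familiar from the work of Brunel and Sucheston \cite{BrS}, of gaining invariance by iterating limits and averaging.

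\begin{lemma}\label{ultra} There is an ultrafilter $\mathcal U$ on $C$ containing every $C_N$ such that, with limits taken along $\mathcal U$,
$$\lim_y\lim_{y'}f(\theta y+(1-\theta)y')=\lim_yf(y)$$
for all $\theta\in[0,1]$ and all bounded convex or concave functions $f:C\to\R$.
\end{lemma}

\begin{proof} By Zorn's lemma the sets $C_N$ belong to a maximal family $\mathcal F$ of convex subsets of $C$ with the finite intersection property. This family is closed under finite intersections and contains every convex subset of $C$ that meets all its members. Let $\mathcal U\supseteq\mathcal F$ be an ultrafilter.

For a bounded convex $f$ put $m=\sup_{U\in\mathcal F}\inf_Uf$, and let $\varepsilon>0$. The convex set $\{f<m+\varepsilon\}$ meets all members of $\mathcal F$, so it is one of them. Moreover, $f>m-\varepsilon$ on some member. Hence $|f-m|<\varepsilon$ on a convex set belonging to $\mathcal U$, and both sides of the formula equal $m$. For concave $f$ consider $-f$.
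\end{proof}

Fix such an ultrafilter. Let the bifunction $F:C\times C\to\R$ be concave in its first variable, convex in the second and $K$-Lipschitz in each. For $\alpha,\beta\in\Delta_n$ define
$$\ell(\alpha,\beta)=\lim_{y_1}\cdots\lim_{y_n}F\Big(\sum_j\alpha_jy_j,\sum_j\beta_jy_j\Big).$$
We identify $(\alpha,\beta)$ with the list of entries $(\alpha_1,\beta_1),\dots,(\alpha_n,\beta_n)$. The function $\ell$ has the following properties.
\begin{enumerate}
\item[(a)] On $\Delta_n\times\Delta_n$ it is concave in $\alpha$, convex in $\beta$ and $K$-Lipschitz in each variable for the $\ell^1$-norm.
\item[(b)] It does not change when an entry $(0,0)$ is inserted or deleted.
\item[(c)] It does not change when two consecutive entries $(a,0),(a',0)$ are merged into $(a+a',0)$, or two consecutive entries $(0,b),(0,b')$ into $(0,b+b')$.
\end{enumerate}
Only (c) needs an argument. Fix the variables preceding the two entries and take the limits in those following them. What remains is a bounded concave, respectively convex, function of a fixed convex combination of the two variables concerned, so Lemma \ref{ultra} applies.

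Entries with two nonzero components cannot be merged in this way. The next statement shows that they can nevertheless be controlled when all of them are small. For $\mu\in\Delta_k$, $\nu\in\Delta_l$ and $s\in[0,1]$ write $[s]=(s\mu,(1-s)\nu)\in\Delta_{k+l}$, and let $\delta$ be the largest of the coordinates of $\mu$ and $\nu$.

\begin{lemma}\label{stab} There is a continuous function $\Lambda:[0,1]^2\to\R$ such that $\ell([s],[t])\to\Lambda(s,t)$ as $\delta\to0$, with $k,l,\mu,\nu$ otherwise arbitrary. Moreover, $\Lambda(0,1)=\lim_w\lim_yF(y,w)$.
\end{lemma}

\begin{proof} Fix $N\in\N$. For $r\in[0,1]$ consider the list
$$\Big(\frac{rs}N,0\Big),\Big(0,\frac tN\Big),\Big(\frac sN,0\Big),\Big(0,\frac tN\Big),\dots,\Big(\frac sN,0\Big),\Big(0,\frac tN\Big),\Big(\frac{(1-r)s}N,0\Big),$$
in which $(0,t/N)$ occurs $N$ times. Let $W_r(s,t)$ be this list followed by the same list with $1-s$ and $1-t$ in place of $s$ and $t$. By (a), $\ell(W_r(s,t))$ varies by at most $2K/N$ as $r$ varies. We claim that for $\delta\le1/N$
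\begin{equation}\label{upper}
\ell([s],[t])\le\ell(W_r(s,t))+2K(N\delta+1/N)\quad\forall r\in[0,1].
\end{equation}

Divide $(0,1]$ into consecutive left-open intervals $I_j$ of lengths $\mu_j$. For $r\in(0,1]$ each $I_j$ contains at most one of the points $(i-1+r)/N$, $i=1,\dots,N$. If it contains one, call $j$ \textit{selected} and put $\mu^r_j=1/N$; otherwise put $\mu_j^r=0$. Then $\mu^r\in\Delta_k$ and $\int_0^1\mu^r\,dr=\mu$. Treat $\nu$ in the same way and let $\beta^r=(t\mu^r,(1-t)\nu^r)$. Since $[t]$ is a convex combination of the finitely many vectors $\beta^r$, there is an $r$ with $\ell([s],[t])\le\ell([s],\beta^r)$.

In the list $([s],\beta^r)$ replace each of the $2N$ selected entries $(a,b)$ by $(a',0),(0,b),(a'',0)$, where $a=a'+a''$ is divided in the ratio in which the selecting point divides its interval. The numbers $a$ concerned add up to at most $N\delta$. Comparing with $(0,0),(a,b),(0,0)$ and using (a) and (b), we see that $\ell$ changes by at most $2KN\delta$. The entries that were not selected have second component zero, so the new list can be merged by (c) into $W_r(s,t)$. This proves \eqref{upper}.

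Now apply \eqref{upper} with $r=0$, and with $s$ and $t$ interchanged, to the bifunction $(y,w)\mapsto-F(w,y)$, which satisfies the same hypotheses as $F$. Exchanging the two components of all entries of $W_0(t,s)$ gives $W_1(s,t)$, up to entries $(0,0)$. Together with \eqref{upper} for $F$ and $r=1$, this yields
$$\big|\ell([s],[t])-\ell(W_1(s,t))\big|\le2K(N\delta+1/N).$$
The list $W_1(s,t)$ does not depend on $\mu$ and $\nu$. Hence the upper and lower limits of $\ell([s],[t])$ as $\delta\to0$ differ by at most $4K/N$, for every $N$. So the limit exists, and it is Lipschitz in $(s,t)$ by (a). Finally, $([0],[1])$ can be merged into the list $(0,1),(1,0)$, which gives the last assertion.
\end{proof}

Angle-boundedness enters in the next statement. The concave hull used in its proof goes back to Krauss \cite{Kr} (see also \cite{BHP}).

\begin{proposition}\label{core} Let $T:Z\to Z^*$ be a single-valued angle-bounded mapping with bounded range. Let $z_n\in C$ and the affine functions $e_n:Z\to\R$ satisfy
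$$\la Tz,z_n-z\ra\le e_n(z)\quad\forall z\in Z\ \forall n\in\N.$$
Then $\sup_n\limsup_me_n(z_m)\ge0$.
\end{proposition}

\begin{proof} Let $T$ be $\sigma$-angle-bounded and $\|Tz\|\le R$ for all $z$.

\textit{Step 1: the bifunction.} For $y,w\in2C$ put
$$F(y,w)=\sup\Big\{\sum_{i=1}^k\lambda_i\la Ty_i,w-y_i\ra:k\in\N,\ \lambda\in\Delta_k,\ y_i\in2C,\ \sum_{i=1}^k\lambda_iy_i=y\Big\}.$$
This function is concave in $y$, convex in $w$ and bounded in absolute value by $4R$. Hence it is Lipschitz in each variable on $C\times C$. It is monotone, i.e. $F(y,w)+F(w,y)\le0$, because for convex combinations $y=\sum\lambda_iy_i$ and $w=\sum\kappa_jw_j$ one has
$$\sum_i\lambda_i\la Ty_i,w-y_i\ra+\sum_j\kappa_j\la Tw_j,y-w_j\ra=-\sum_{i,j}\lambda_i\kappa_j\la Ty_i-Tw_j,y_i-w_j\ra\le0.$$
Apply Lemmas \ref{ultra} and \ref{stab} with $C_N=\co\{z_m:m\ge N\}$. Then
\begin{equation}\label{lmon}
\Lambda(s,t)+\Lambda(t,s)\le0\quad\forall s,t\in[0,1].
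\end{equation}
As $e_n$ is affine, $F(y,z_n)\le e_n(y)$, and therefore $\lim_yF(y,z_n)\le\limsup_me_n(z_m)$. By convexity, $\lim_yF(y,w)\le\sup_n\limsup_me_n(z_m)$ for every $w\in C_1$. Thus it suffices to prove that $\Lambda(0,1)\ge0$.

\textit{Step 2: the limit operator.} For $\alpha\in\Delta_n$ define $\tau(\alpha)\in\R^n$ by
$$\tau(\alpha)_j=\lim_{y_1}\cdots\lim_{y_n}\Big\la T\Big(\sum_i\alpha_iy_i\Big),\,y_j-\sum_i\alpha_iy_i\Big\ra.$$
Then $|\tau(\alpha)_j|\le2R$, $\tau(\alpha)\cdot\alpha=0$ and $\tau(\alpha)\cdot\beta\le\ell(\alpha,\beta)$ for $\beta\in\Delta_n$. Moreover, $\tau$ inherits \eqref{ab} on $\Delta_n$ from $T$.

For $p\in\Delta_5$ let $p^{(n)}\in\Delta_{5n}$ be obtained by splitting each coordinate into a block of $n$ equal parts. Let $V(p)_i$ be the limit, along a fixed free ultrafilter on $\N$, of the average of $\tau(p^{(n)})$ over the $i$-th block. Thus $V(p)\cdot q=\lim_n\tau(p^{(n)})\cdot q^{(n)}$. Consequently $|V(p)_i|\le2R$, $V(p)\cdot p=0$ and
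\begin{equation}\label{vab}
(V(p)-V(r))\cdot(r-q)\le\sigma(V(p)-V(q))\cdot(p-q)\quad\forall p,q,r\in\Delta_5.
\end{equation}

\textit{Step 3: $V$ consists of divided differences.} Let $p\in\Delta_5$ have positive coordinates. For $1\le i\le4$ put
$$s_i(p)=\sum_{j\le i}p_j,\qquad g_i(p)=\sum_{j\le i}p_jV(p)_j,\qquad m_i(p)=\frac{g_i(p)}{s_i(p)(1-s_i(p))}.$$
Write $s=s_i(p)$. Given $t\in[0,1]$, let $q$ arise from $p$ by multiplying the first $i$ coordinates by $t/s$ and the others by $(1-t)/(1-s)$. From $V(p)\cdot p=0$ we get $V(p)\cdot q=(t-s)m_i(p)$. The pair $(p^{(n)},q^{(n)})$ has the form $([s],[t])$ with $\delta\le1/n$, so Lemma \ref{stab} gives
\begin{equation}\label{subg}
(t-s_i(p))\,m_i(p)\le\Lambda(s_i(p),t)\quad\forall t\in[0,1].
\end{equation}
By \eqref{lmon} and \eqref{subg}, $s_i(p)<s_{i'}(p')$ implies $m_i(p)\le m_{i'}(p')$.

For $s\in(0,1)$ and small $\varepsilon>0$ choose $p'$ with positive coordinates, $s_1(p')=s-\varepsilon$ and $s_2(p')=s+\varepsilon$. All the numbers $m_i(p)$ with $s_i(p)=s$ lie in $[m_1(p'),m_2(p')]$. The length of this interval tends to zero with $\varepsilon$, since $|g_2(p')-g_1(p')|\le4R\varepsilon$ and $|g_1(p')|\le2R$. So these numbers coincide, and there is a function $g:(0,1)\to\R$ with
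$$g_i(p)=g(s_i(p))\quad\mbox{for all $p$ and $i$ as above}.$$
It is $2R$-Lipschitz, satisfies $|g(s)|\le2R\min\{s,1-s\}$, and
\begin{equation}\label{dd}
V(p)_i=\frac{g(s_i(p))-g(s_{i-1}(p))}{s_i(p)-s_{i-1}(p)},\qquad i=2,3,4.
\end{equation}

\textit{Step 4: $g$ vanishes.} Let $0<s<s+h<1$ and let $\xi\in\Delta_3$ have positive coordinates. Cut $[s,s+h]$ into consecutive intervals of lengths $h\xi_1,h\xi_2,h\xi_3$, and denote by $D_g(\xi)\in\R^3$ the vector of the divided differences of $g$ over them. Applied to points of the form $(s,h\xi_1,h\xi_2,h\xi_3,1-s-h)$, relations \eqref{vab} and \eqref{dd} give
\begin{equation}\label{dab}
(D_g(\xi)-D_g(\zeta))\cdot(\zeta-\eta)\le\sigma(D_g(\xi)-D_g(\eta))\cdot(\xi-\eta).
\end{equation}
This inequality is linear in $g$ and holds for every admissible $s$. Hence, for $\varepsilon<s<s+h<1-\varepsilon$, it also holds for the convolution $\tilde g$ of $g$ with a smooth probability density supported in $(-\varepsilon,\varepsilon)$. By Taylor's formula, as $h\downarrow0$,
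$$D_{\tilde g}(\xi)=\tilde g'(s)(1,1,1)+h\tilde g''(s)M\xi+O(h^2),\qquad(M\xi)_j=\sum_{i<j}\xi_i+\frac{\xi_j}2.$$
Since $Md\cdot d=\frac12(d_1+d_2+d_3)^2$ vanishes for $d=\xi-\eta$, the right-hand side of \eqref{dab} for $\tilde g$ is $O(h^2)$. Dividing by $h$ and passing to the limit, we obtain
$$\tilde g''(s)\,M(\xi-\zeta)\cdot(\zeta-\eta)\le0.$$
For $\zeta=\frac13(1,1,1)$, $\xi=\zeta\pm\frac14(1,-1,0)$ and $\eta=\zeta-\frac14(0,1,-1)$ the scalar product equals $\pm1/32$. Thus $\tilde g''=0$ on $(\varepsilon,1-\varepsilon)$. Letting $\varepsilon\downarrow0$ shows that $g$ is affine, and as it tends to zero at both endpoints, $g=0$.

Now \eqref{subg} says that $\Lambda(s,t)\ge0$ for $s\in(0,1)$ and $t\in[0,1]$. By continuity, $\Lambda(0,1)\ge0$.
\end{proof}

We transfer this to unbounded multivalued operators. Let $A:Y\rightrightarrows Y^*$ be maximal monotone and let $(u_n,u_n^*)\in\dom\psi_A$ with $u_n\to u$. No bound on $\|u_n^*\|$ is assumed. Consider the affine functions
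\begin{equation}\label{en}
e_n(y)=\psi_A(u_n,u_n^*)-\la u_n^*,y\ra,\qquad y\in Y.
\end{equation}
Young's inequality gives $e_n(a)\ge\la a^*,u_n\ra-\varphi_A(a,a^*)$ for all $(a,a^*)$, whence
\begin{equation}\label{below}
\inf_ne_n(a)>-\infty\quad\forall a\in P(A).
\end{equation}
When $A=\partial f$ with $f$ proper, convex and lower semicontinuous, one has $\psi_A(y,y^*)\ge f(y)+f^*(y^*)$, so
\begin{equation}\label{pot}
e_n(y)\ge f(u_n)-f(y)\quad\forall y\in\dom f.
\end{equation}
The next theorem replaces the lower semicontinuity of $f$ when there is no potential.

\begin{theorem}\label{key} Let $A$ be maximal monotone and angle-bounded, and let $u_n\to u$ and $e_n$ be as above. If $\sup_ne_n(a)<+\infty$ for every $a\in P(A)$, then $\liminf_ne_n(u)\ge0$.
\end{theorem}

\begin{proof} Otherwise, passing to a subsequence, we may assume that $e_n(u)\le-\gamma<0$ for all $n$. Fix $(a,a^*)\in G(A)$. Taking in \eqref{ab} the supremum over $(z,z^*)\in G(A)$, we get for $(y,y^*)\in G(A)$
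$$\varphi_A(y,a^*)-\la a^*,y\ra\le\sigma\big(\la y^*,y\ra-\la y^*,a\ra+\la a^*,a-y\ra\big).$$
By the definition of $\psi_A$, this holds for all $(y,y^*)\in Y\times Y^*$ once $\la y^*,y\ra$ is replaced by $\psi_A(y,y^*)$. In particular,
$$\varphi_A(u_n,a^*)\le\la a^*,u_n\ra+\sigma\big(e_n(a)+\la a^*,a-u_n\ra\big),$$
and the right-hand side is bounded above. Hence $U=\cl\co\{u_n:n\in\N\}$ is contained in $P(A)$.

By the hypothesis and \eqref{below}, the sequence $\la u_n^*,y-u\ra=e_n(u)-e_n(y)$ is bounded for each $y\in U$. For $\xi\in\ell^1$ the vector $\sum_j\xi_j(u_j-u)$ is a linear combination of two elements of $U-u$. The uniform boundedness principle on $\ell^1$ therefore provides an $R$ with
$$|\la u_n^*,u_j-u\ra|\le R\quad\forall n,j\in\N.$$
Enlarge it so that $R>\sup_j|\la a^*,u_j-u\ra|$. For integers $k>\|a^*\|$ the set
$$W_k=\{y^*\in Y^*:\|y^*\|\le k,\ |\la y^*,u_j-u\ra|\le R\ \forall j\in\N\}$$
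is closed, convex and bounded, and $a^*\in\inte W_k$. By Theorem \ref{rock}, $A^{-1}+N_{W_k}$ is maximal monotone and surjective. Let $T_k:Y\to W_k$ be a selection of its inverse. As $N_{W_k}^{-1}$ is the subdifferential of the support function of $W_k$, the mapping $T_k$ is $\sigma$-angle-bounded.

Given $y\in Y$, choose $z\in A^{-1}(T_ky)$ with $y-z\in N_{W_k}(T_ky)$. If $k\ge\|u_n^*\|$, then $u_n^*\in W_k$, so
$$\la u_n^*-T_ky,y-z\ra\le0\quad\mbox{and}\quad\la T_ky,u_n-z\ra+\la u_n^*,z\ra\le\varphi_A(u_n,u_n^*)\le\psi_A(u_n,u_n^*).$$
Adding these inequalities gives
\begin{equation}\label{rel}
\la T_ky,u_n-y\ra\le e_n(y).
\end{equation}

Let $Z$ be the linear span of the vectors $z_j=u_j-u$, normed by the gauge of the bounded set $\co\{\pm z_j:j\in\N\}$. The restrictions to $Z$ of the elements of $W_k$ have norm at most $R$. Define $T:Z\to Z^*$ by $\la Tz,z'\ra=\lim_k\la T_k(u+z),z'\ra$, along a free ultrafilter on $\N$. Then $T$ is $\sigma$-angle-bounded, has bounded range and, by \eqref{rel}, satisfies $\la Tz,z_n-z\ra\le e_n(u+z)$. Proposition \ref{core} yields
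$$0\le\sup_n\limsup_me_n(u_m)=\sup_ne_n(u)\le-\gamma,$$
a contradiction.
\end{proof}

\section{Maximality of variational compositions and sums}

Let $L:X\to Y$ be linear and continuous, and let $A:Y\rightrightarrows Y^*$ be maximal monotone with $P(A)\cap R(L)\ne\emptyset$. We attach to them the convex functions $\Phi(x,y^*)=\varphi_A(Lx,y^*)$,
$$h(x,x^*)=\inf\{\varphi_A(Lx,y^*):L^*y^*=x^*\},\qquad\Psi(x^*,y)=\inf\{\psi_A(y,y^*):L^*y^*=x^*\}.$$
The functions $\Phi$ and $h$ are proper and $h\ge c$, hence $\cl h\ge c$. Let $S:X\rightrightarrows X^*$ be the operator with graph $\{\cl h=c\}$. Directly from the definitions, $\Psi^*=\Phi$, so $\Psi$ has a continuous affine minorant and
\begin{equation}\label{conj}
\Phi^*=\cl\Psi,\qquad h^*(x^*,x)=\Phi^*(x^*,Lx).
\end{equation}
Consequently, whenever $h^*(x^*,x)<+\infty$, there are $(u_n,u_n^*)\in\dom\psi_A$ with $u_n\to Lx$, $L^*u_n^*\to x^*$ and $\psi_A(u_n,u_n^*)\to h^*(x^*,x)$. The functions \eqref{en} then satisfy
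\begin{equation}\label{elim}
e_n(Lx')\to h^*(x^*,x)-\la x^*,x'\ra\quad\forall x'\in X.
\end{equation}
Two auxiliary statements precede the main results.

\begin{lemma}\label{weak} Let $x_n\wto\bar x$, $x_n^*\wto\bar x^*$, $u_n\wto L\bar x$ and $\Phi^*(x_n^*,u_n)\le\la x_n^*,x_n\ra$. Then $\liminf_n\la x_n^*-x^*,x_n-x\ra\ge0$ for all $(x,x^*)\in G(S)$.
\end{lemma}

\begin{proof} By the weak lower semicontinuity of $\Phi^*$, \eqref{conj} and Young's inequality for $\cl h$,
$$\liminf_n\la x_n^*,x_n\ra\ge h^*(\bar x^*,\bar x)\ge\la\bar x^*,x\ra+\la x^*,\bar x\ra-\la x^*,x\ra.$$
This is equivalent to the assertion.
\end{proof}

\begin{lemma}\label{appr} Assume that $S$ is maximal monotone, and let $0<\varepsilon_n\to0$. Let $A^n:Y\rightrightarrows Y^*$ be such that $L^*A^nL$ is maximal monotone and each $(y,y^*)\in G(A^n)$ admits a $u\in A^{-1}(y^*)$ with $\|y-u\|^2\le\varepsilon_n\la y^*,y-u\ra$. Then $\liminf L^*A^nL=S$.
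\end{lemma}

\begin{proof} Let $(x,x^*)\in G(S)$. By Theorem \ref{rock} there are $x_n\in X$ and $y_n^*\in A^n(Lx_n)$ with $x_n^*:=L^*y_n^*=x^*-J(x_n-x)$. Choose $u_n$ for $(Lx_n,y_n^*)$ as in the hypothesis and put $d_n=\la y_n^*,Lx_n-u_n\ra\ge0$. For a fixed $(x_0,y_0^*)\in\dom\Phi$,
$$\la x_n^*,x_0\ra+\la y_0^*,u_n\ra-\Phi(x_0,y_0^*)\le\Phi^*(x_n^*,u_n)\le\la y_n^*,u_n\ra=\la x_n^*,x_n\ra-d_n.$$
It follows that $\|x_n-x\|^2+d_n\le K(1+\|x_n-x\|+\sqrt{\varepsilon_nd_n})$ with a constant $K$. Thus $(x_n)$, $(x_n^*)$ and $(d_n)$ are bounded and $Lx_n-u_n\to0$. Every subsequence has a further subsequence to which Lemma \ref{weak} applies. Since $\la x_n^*-x^*,x_n-x\ra=-\|x_n-x\|^2$, we get $x_n\to x$ and $x_n^*\to x^*$. So the monotone operator $\liminf L^*A^nL$ extends $S$ and therefore equals it.
\end{proof}

\begin{theorem}\label{comp} Let $A$ be maximal monotone and $\sigma$-angle-bounded. If
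$$0\in\icr\big(P(A)-R(L)\big),$$
then $(L^*AL)_v$ is maximal monotone and $\sigma$-angle-bounded, and $\cl h$ is a representative function of it.
\end{theorem}

\begin{proof} Let $h^*(x^*,x)<+\infty$ and take $e_n$ as in \eqref{elim}. For $a\in P(A)$ the hypothesis gives $-a\in\cone(P(A)-R(L))$. So there are $\theta\ge0$, $a'\in P(A)$ and $x'\in X$ with $a+\theta a'=(1+\theta)Lx'$. Then
$$e_n(a)=(1+\theta)e_n(Lx')-\theta e_n(a'),$$
which is bounded above by \eqref{elim} and \eqref{below}. Theorem \ref{key} yields
$$h^*(x^*,x)-\la x^*,x\ra=\lim_ne_n(Lx)\ge0.$$
By Theorem \ref{crit}, $S$ is maximal monotone and $\cl h$ represents it.

If $y^*=A_\lambda y$, then $u=y-\lambda J^{-1}y^*\in A^{-1}(y^*)$ and $\|y-u\|^2=\lambda\la y^*,y-u\ra$. Lemma \ref{appr} thus gives $\liminf L^*A_{\lambda_n}L=S$ for every null sequence $\lambda_n>0$. Finally, \eqref{ab} passes from these operators to their limit.
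\end{proof}

We come to the sum theorem. Its second alternative allows for constraints such as obstacles.

\begin{theorem}\label{sum} Let $A,B:X\rightrightarrows X^*$ be maximal monotone and $\sigma$-angle-bounded. Assume one of the following conditions:
\begin{enumerate}
\item[(i)] $0\in\icr\big(P(A)-P(B)\big)$;
\item[(ii)] $B=\partial f$, where $f$ is proper, convex and lower semicontinuous and $\icr(P(A))\cap\dom f\ne\emptyset$.
\end{enumerate}
Then $A+_vB$ is maximal monotone and $\sigma$-angle-bounded, and $\cl(\varphi_A\square_2\varphi_B)$ is a representative function of it.
\end{theorem}

\begin{proof} We use the construction above for $A\times B$ on $Y=X\times X$, with the Euclidean product norm, and $Lx=(x,x)$. The functions $\varphi$ and $\psi$ of $A\times B$ are the sums of those of the factors. Hence $P(A\times B)=P(A)\times P(B)$ and $h=\varphi_A\square_2\varphi_B$.

The set $P(A)\times P(B)-R(L)$ is the preimage of $P(A)-P(B)$ under $(y_1,y_2)\mapsto y_1-y_2$. So under (i) Theorem \ref{comp} applies, and $S$ is maximal monotone.

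Under (ii) take $v\in\icr(P(A))\cap\dom f$. Note that $v\in P(B)$, because $\varphi_B(v,\cdot)\le f(v)+f^*$. Let $h^*(x^*,x)<+\infty$ and take $e_n$ as in \eqref{elim}. Then $e_n(Lx')=e_n^A(x')+e_n^B(x')$, where $e_n^A$ and $e_n^B$ are functions of the form \eqref{en} for $A$ and $B$, built on sequences $u_n\to x$ and $w_n\to x$. The sequences $e_n^A(v)$ and $e_n^B(v)$ are bounded below and their sum converges, so both are bounded. By \eqref{pot}, $f(w_n)$ is bounded above. Hence $x\in\dom f$, and \eqref{pot} gives $\liminf_ne_n^B(x)\ge0$. For $a\in P(A)$ there are $\theta\ge0$ and $a'\in P(A)$ with $a+\theta a'=(1+\theta)v$, so $e_n^A(a)$ is bounded above by \eqref{below}. Theorem \ref{key} gives $\liminf_ne_n^A(x)\ge0$. Thus $h^*(x^*,x)\ge\la x^*,x\ra$, and $S$ is maximal monotone by Theorem \ref{crit}.

In both cases apply Lemma \ref{appr} to $A_{\lambda_n}\times B_{\mu_n}$ with $\varepsilon_n=\max\{\lambda_n,\mu_n\}$. It gives $\liminf(A_{\lambda_n}+B_{\mu_n})=S$ for all admissible sequences, and \eqref{ab} passes to the limit.
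\end{proof}

An operator is called \textit{odd} if $G(A)=-G(A)$.

\begin{corollary}\label{odd} Let $A$ be odd, angle-bounded and maximal monotone. Then the following operators are maximal monotone: $(L^*AL)_v$ for every continuous linear $L$, $A+_vB$ for every odd, angle-bounded and maximal monotone $B$, and $A+_v\partial f$ for every proper, convex and lower semicontinuous $f$ with $0\in\dom f$.
\end{corollary}

\begin{proof} The Fitzpatrick function of an odd operator is even. So $P(A)$, $P(A)-R(L)$ and $P(A)-P(B)$ are nonempty, convex and symmetric, and such sets contain $0$ in their intrinsic cores.
\end{proof}

\begin{remark} Theorem \ref{sum}(i) has the shape of the sum theorem used in \cite[Section 3]{BG}, with $\icr$ in place of $\sqri$ and with a closure in front of the partial infimal convolution. Its hypothesis is automatic also when $P(A)=P(B)$. Through Theorem \ref{comp} and a diagonal mapping one can treat any finite number of operators. Since the representative functions obtained do not involve the norm, neither do the resulting variational sums and compositions.
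\end{remark}

\begin{remark} Let $\Omega\subseteq\R^d$ be open and bounded. Let $a:\Omega\times\R^d\to\R^d$ be a Carath\'eodory mapping such that every $a(\omega,\cdot)$ is odd and $\sigma$-angle-bounded. The superposition operator of $a$, on its natural domain in $L^2(\Omega;\R^d)$, is odd, $\sigma$-angle-bounded and maximal monotone. Corollary \ref{odd} with $L=\nabla$ gives a maximal monotone realization of $u\mapsto-\operatorname{div}a(\cdot,\nabla u)$ from $H_0^1(\Omega)$ to $H^{-1}(\Omega)$, as the limit of the regularized operators. Singular equations of this kind motivated \cite{PRT}. Here $a(\omega,\cdot)$ need not be a gradient, and neither growth nor integrability conditions are imposed.
\end{remark}

\section{The product formula}

In this section $X$ is a Hilbert space. For a maximal monotone $A$ let $\Pi_A$ be the projection onto $\cl D(A)$, let $e^{-tA}$ be the semigroup of nonexpansive mappings generated by $-A$ on $\cl D(A)$, and put $U_A(t)=e^{-tA}\Pi_A$.

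We use the nonlinear Chernoff theorem (cf. \cite{BP} and \cite[Chapter IV]{Br}). It states that if $S$ is maximal monotone and the nonexpansive mappings $Q(t):X\to X$ satisfy
\begin{equation}\label{cher}
\lim_{t\downarrow0}\Big(I+\frac\lambda t(I-Q(t))\Big)^{-1}z=(I+\lambda S)^{-1}z\quad\forall z\in X\ \forall\lambda>0,
\end{equation}
then $Q(t/n)^nx\to e^{-tS}x$ for every $x\in\cl D(S)$, uniformly for $t$ in bounded intervals. Verifying \eqref{cher} through energy inequalities and weak limits is the strategy of \cite{KM}. Here $\psi_A$ and $\psi_B$ take the place of the potentials.

\begin{theorem}\label{trot} Under the hypotheses of Theorem \ref{sum}, with $S=A+_vB$,
$$\lim_{n\to\infty}\big(U_A(t/n)U_B(t/n)\big)^nx=e^{-tS}x\quad\forall x\in\cl D(S),$$
uniformly for $t$ in bounded subsets of $[0,+\infty)$.
\end{theorem}

\begin{proof} Put $M_A(t)y=\int_0^1U_A(\theta t)y\,d\theta$. We first show that
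\begin{equation}\label{ener}
\psi_A\Big(M_A(t)y,\frac{y-U_A(t)y}t\Big)\le\frac{\|y\|^2-\|U_A(t)y\|^2}{2t}\quad\forall y\in X\ \forall t>0.
\end{equation}
For $y\in D(A)$ the trajectory $u(s)=e^{-sA}y$ is Lipschitz and $\psi_A(u,-u')=-\la u',u\ra$ almost everywhere, so \eqref{ener} follows from Jensen's inequality. By lower semicontinuity it extends to $\cl D(A)$. For arbitrary $y$ let $p=\Pi_Ay$. Every $a\in P(A)$ satisfies
$$\la y-p,a\ra\le\la y-p,p\ra\le\tfrac12(\|y\|^2-\|p\|^2).$$
As $\psi_A$ is conjugate to $\varphi_A$, adding $(y-p)/t$ to its second argument increases it by at most $(\|y\|^2-\|p\|^2)/(2t)$. Hence \eqref{ener} for $p$ implies \eqref{ener} for $y$.

Let $Q(t)=U_A(t)U_B(t)$, fix $z\in X$ and $\lambda>0$, and keep the notation of the proof of Theorem \ref{sum}. For $0<t\le1$ denote by $y_t$ the vector under the limit in \eqref{cher} and put
$$y_t^*=\frac{y_t-Q(t)y_t}t=\frac{z-y_t}\lambda,\qquad u_t=\big(M_A(t)U_B(t)y_t,\,M_B(t)y_t\big).$$
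Adding \eqref{ener} for $B$ at $y_t$ and for $A$ at $U_B(t)y_t$, and using $\Phi^*\le\Psi$, we get
\begin{equation}\label{ener2}
\Phi^*(y_t^*,u_t)\le\frac{\|y_t\|^2-\|Q(t)y_t\|^2}{2t}\le\la y_t^*,y_t\ra=\frac1\lambda\la z-y_t,y_t\ra.
\end{equation}
The function $\Phi^*$ has a continuous affine minorant, and $\|u_t\|\le K(1+\|y_t\|)$ by nonexpansiveness. So \eqref{ener2} shows that $y_t$ is bounded. In particular, $y_t-Q(t)y_t\to0$ as $t\downarrow0$.

Take $t_n\downarrow0$ and write $y_n=y_{t_n}$. Passing to a subsequence, let $y_n\wto y$ and $\|y_n-y\|\to\rho$. Then
\begin{equation}\label{opial}
\|y_n-w\|^2\to\rho^2+\|y-w\|^2\quad\forall w\in X.
\end{equation}
Since $Q(t_n)\to\Pi_A\Pi_B$ pointwise, $\limsup_n\|y_n-\Pi_A\Pi_By\|\le\rho$, and \eqref{opial} gives $y=\Pi_A\Pi_By$. The sets $\cl D(A)$ and $\cl D(B)$ intersect, so every fixed point of $\Pi_A\Pi_B$, and $y$ in particular, lies in both.

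Fix $\theta\in[0,1]$ and let $z_n$ be either the sequence $U_B(\theta t_n)y_n$ or the sequence $U_A(\theta t_n)U_B(t_n)y_n$. In both cases $\limsup_n\|z_n-y\|\le\rho$. By the semigroup property, $Q(t_n)y_n=R_nz_n$ with nonexpansive mappings $R_n$ converging pointwise to some mapping $R$. If $z_n\wto\bar z$ along a subsequence, then along it
$$\rho\le\liminf_n\|y_n-R\bar z\|\le\liminf_n\|z_n-\bar z\|,$$
while $\|z_n-y\|^2-\|z_n-\bar z\|^2\to\|\bar z-y\|^2$. Thus $\bar z=y$. So $z_n\wto y$ for each $\theta$, and dominated convergence gives $u_{t_n}\wto(y,y)=Ly$.

By \eqref{ener2} we may now apply Lemma \ref{weak} with $x=(I+\lambda S)^{-1}z$ and $x^*=(z-x)/\lambda$. As $\la y_{t_n}^*-x^*,y_n-x\ra=-\|y_n-x\|^2/\lambda$, it yields $y_n\to x$. This proves \eqref{cher}.
\end{proof}

\section{The role of the hypotheses}

Suppose that $A+_vB$ is maximal monotone on a Hilbert space. Then every $z$ equals $x+x^*$ for some $(x,x^*)\in G(A+_vB)$. Resolvents being nonexpansive, $(I+A_{\lambda_n}+B_{\mu_n})^{-1}z\to x$ for all admissible sequences. In the two examples below such resolvents fail to converge, so the variational sum is not maximal.

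The first one shows that angle-boundedness of only one of the operators is not enough. It is in the spirit of the counterexamples to Trotter's formula for projections in \cite{MS}.

\begin{example} Let $X=\ell^2(\N;\R^2)$ and $a_k=4^{k^2}$. Let $A$, on its natural domain, act on the $k$-th plane as $a_k$ times the rotation by $\pi/2$. Put $e=((a_k^{-1/2},0))_k$ and $B=N_{\R e}$. Both operators are odd and maximal monotone, so $0\in\icr(P(A)-P(B))$, and $B$ is a subdifferential. One computes
$$(I+A_\lambda+B)^{-1}e=\frac{\|e\|^2}{\|e\|^2+\la A_\lambda e,e\ra}\,e,\qquad\la A_\lambda e,e\ra=\sum_j\frac{\lambda a_j}{1+\lambda^2a_j^2}.$$
The series is at least $1/2$ for $\lambda=1/a_k$, and at most $4\sqrt{a_k/a_{k+1}}$ for $\lambda=(a_ka_{k+1})^{-1/2}$. Hence the resolvents have no limit as $\lambda\downarrow0$.
\end{example}

The second one shows that $\icr$ cannot be replaced by $\qri$ in Theorem \ref{sum}(i).

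\begin{example}\label{ex2} Put $\kappa(s)=4+\frac14\sin(\ln s)$ and define $T:\R^2\rightrightarrows\R^2$ by
$$T(a,s)=\{(\kappa(s)a,-a^2/s)\}\ \mbox{ if }s>0,\qquad T(0,0)=\{0\}\times(-\infty,0],$$
with empty values elsewhere.

\textit{$T$ is angle-bounded.} The part of $G(T)$ with $s>0$ is dense in $G(T)$, so it suffices to consider $x=(a,s)$, $y=(b,t)$ and $z=(w,r)$ with $s,t,r>0$. We use the elementary inequalities
$$|\kappa(s)-\kappa(s\tau^2)|\le\min\{1,|\tau-1|\},\qquad\alpha|\tau-1|\le|\alpha\tau-\beta/\tau|+|\alpha-\beta|,$$
valid for $\tau>0$ and $\alpha,\beta\ge0$. Put $\rho=\sqrt{t/s}$, $\tau=\sqrt{r/s}$ and
$$\delta=|a-b|,\quad d=\big||a|\rho-|b|/\rho\big|,\quad\omega=\delta+d,\quad\eta=|a-w|,\quad E=\big||a|\tau-|w|\rho/\tau\big|.$$
Then $|a||\rho-1|\le\omega$, and
\begin{align*}
\la Tx-Ty,x-y\ra&=\kappa(t)\delta^2+(\kappa(s)-\kappa(t))a(a-b)+d^2-(|a|-|b|)^2\\
&\ge\tfrac74\delta^2-\delta d+d^2\ge\tfrac14\omega^2.
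\end{align*}
Next, $|a||\kappa(s)-\kappa(r)|\le E+\omega+2\eta$. Indeed, for $\rho\ge2$ the left-hand side is at most $|a|\le\omega$. For $\rho<2$ it is at most $|a||\tau-1|\le E+\big||a|-|w|\rho\big|\le E+\omega+2\eta$. Therefore
\begin{align*}
\la Tx-Tz,z-y\ra&=\kappa(r)(a-w)(w-b)+(\kappa(s)-\kappa(r))a(w-b)+(|w|-|a|\rho)^2-E^2\\
&\le-\tfrac{15}4\eta^2+\tfrac{17}4\eta\omega+(E+\omega+2\eta)(\eta+\omega)+(\eta+\omega)^2-E^2\\
&\le-\tfrac12\eta^2+\tfrac{39}4\eta\omega+\tfrac94\omega^2\le50\omega^2.
\end{align*}
So \eqref{ab} holds with $\sigma=200$.

\textit{$T$ is maximal.} Let $((a,s),(p,q))$ be monotonically related to $G(T)$. If $s>0$, it lies in $G(T)$ because $T$ is continuous on the open half-plane. Testing at $(1,r)$ with $r\downarrow0$ excludes $s<0$. If $s=0$, testing at $(a,r)$ with $r\downarrow0$ gives $a=0$. Then $(\kappa(r)-1)b^2-pb-qr\ge0$ for all $b\in\R$ and $r>0$, whence $p=0$ and $q\le0$.

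\textit{The two operators.} Let $X=\R^2\times\ell^2$, $f(\xi)=\frac12\sum_kk^2\xi_k^2$ and $e=(1/k)_k\in\ell^2\setminus\dom f$. Put
$$A=T\times\partial f,\qquad V=\{(a,s,se):a,s\in\R\},\qquad B=N_V.$$
Both operators are angle-bounded and maximal monotone, and $0\in A(0)\cap B(0)$. The set $D(A)-D(B)$ is dense in $X$, because $D(\partial f)$ is dense in $\ell^2$. Hence $0\in\qri(P(A)-P(B))$.

For $\mu>0$ let $x_\mu=(a_\mu,s_\mu,\xi_\mu)=(I+A+B_\mu)^{-1}(1,0,0)$. Since $B_\mu$ is $1/\mu$ times the projection onto $V^\perp$, the point $x_\mu$ depends continuously on $\mu$. The first coordinate of the resolvent equation forces $s_\mu>0$ and
$$a_\mu=\frac1{1+\kappa(s_\mu)}.$$
Pairing the equation with $x_\mu$ gives $\|x_\mu\|^2+2f(\xi_\mu)+\dist(x_\mu,V)^2/\mu\le\|x_\mu\|$. Thus $x_\mu$ is bounded, and each of its weak cluster points as $\mu\downarrow0$ has the form $(a,s,se)$ with $f(se)<+\infty$, i.e. with $s=0$. So $s_\mu$ tends continuously to zero through positive values, and $a_\mu$ has no limit.
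\end{example}

\begin{remark} For two subdifferentials a common point of the domains suffices (cf. \cite{ABT,KM}). Theorems \ref{sum} and \ref{trot} do not contain this fact, and Example \ref{ex2} shows that for the variational sum it does not extend to angle-bounded operators. Reflexivity plays no role in Lemmas \ref{ultra} and \ref{stab} or in Proposition \ref{core}, but it is used in the construction of the mappings $T_k$ and throughout Section 3. We do not know whether $\cl(\varphi_A\square_2\varphi_B)$ still represents a maximal monotone operator under the hypotheses of Theorem \ref{sum}(i) in a nonreflexive Banach space.
\end{remark}

\end{document}
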